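# A NECESSARY AND SUFFICIENT CONDITION FOR CONVERGENCE RATES OF EMPIRICAL OPTIMAL VALUES: NONNEGATIVE CONVEX COSTS AND THE MARKOWITZ MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under exponential tails, the empirical optimal value of the Markowitz model is known to have error $o_P(N^{-\beta})$ for every $\beta<\frac12$. We determine exactly when such a rate holds for an independent sample. Consider a stochastic program with a finite optimal value and a nonnegative, continuous, convex cost on a compact convex subset of $R^d$. For $\beta\in(0,1)$, the error is $o_P(N^{-\beta})$ if and only if replacing the expectation by a risk–seeking exponential certainty equivalent with parameter $\eta$ lowers the optimal value by $o(\eta^{\beta/(1-\beta)})$ as $\eta\downarrow0$. No Lipschitz or further moment assumption is made. This gives a criterion for the Markowitz model under an arbitrary distribution of returns. For nondegenerate Student returns with $\alpha$ degrees of freedom and some positive location parameter, all rates $\beta<\frac12$ hold exactly when $\alpha\ge4$ or $\alpha\le\frac43$.

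**Keywords:** Convex stochastic programs, empirical estimates, convergence rate, lower bounds, heavy tails, Markowitz model.

## 1. INTRODUCTION

Let $\xi,\xi^1,\xi^2,\ldots$ be independent random vectors in $R^s$ with a common distribution function $F$, defined on a complete probability space. We write $F^N$ for the empirical distribution function of $\xi^1,\ldots,\xi^N$, $\mathsf E$ for expectation, and $\mathsf E_N$, $\mathrm{Var}_N$, $\mathrm{Cov}_N$ for moments under $F^N$. A set $X\subset R^d$ and a cost $g(x,z)$ determine the following problem and its empirical version:

Find
$$\varphi(F)=\inf\{\mathsf E g(x,\xi)\,|\,x\in X\},\qquad \varphi(F^N)=\inf\{\mathsf E_N g(x,\xi)\,|\,x\in X\}.\tag{1}$$

We say that $\varphi$ *has the rate* $\beta$ if
$$P\{N^\beta|\varphi(F)-\varphi(F^N)|>t\}\longrightarrow_{(N\to\infty)}0\quad\text{for every } t>0.\tag{2}$$

Our main example depends nonlinearly on $F$. Let $\xi=(\xi_1,\ldots,\xi_n)$ be the returns of $n$ assets, let $K>0$, and put $S=\{x\in R^n: x\ge0,\ \sum_j x_j\le1\}$. The Markowitz problem reads:

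Find
$$\varphi^M(F)=\max\{U(x)\,|\,x\in S\},\qquad U(x)=\mathsf E\,x^T\xi-K\,\mathrm{Var}(x^T\xi).\tag{3}$$

We set $U(x)=-\infty$ if $x^T\xi$ is not square integrable, and denote the empirical objective by $U_N$.

Kaňková [7] proved that $\varphi^M$ has every rate $\beta<\frac12$ if the marginal densities have exponential tails. Sufficient conditions allowing heavy tails in stochastic programs were later given in [8], [9]. Other analyses of (1) assume a square integrable Lipschitz modulus (see e.g. [14], [12]), moment bounds on subgradients [10], bounded Lipschitz costs [2], or uniform control of the whole empirical objective [11]. Several of these works also give finite–sample guarantees for solutions. We know of no earlier condition that is both necessary and sufficient for (2) in general convex programs.

We prove three results.

1. For nonnegative continuous convex costs on a compact convex set, with $\varphi(F)<\infty$, Theorem 1 characterizes (2) for every $\beta\in(0,1)$. The condition is deterministic and involves only the law of a single observation. The theorem also bounds $\limsup N^\beta\mathsf E|\varphi(F)-\varphi(F^N)|$ from both sides.
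2. For $\beta<\frac12$, Theorem 2 characterizes the distributions for which $\varphi^M$ has the rate $\beta$. It assumes nothing about $F$, so it marks how far the hypothesis of [7] can be weakened.
3. For $\beta<\frac12$ and integrable returns bounded from below, Theorem 3 expresses the answer through the tails of individual assets, apart from one borderline case. Both sufficiently light and sufficiently heavy tails are harmless.

The general nested problem of [7], which includes the mean absolute deviation model, is not treated here.

## 2. PROBLEM ANALYSIS

We impose the following assumptions on (1).

- **A.1** $X\subset R^d$, $d\ge1$, is nonempty, convex and compact.
- **A.2** $g:X\times R^s\to[0,\infty)$ is convex and continuous in $x$ and Borel in $z$.
- **A.3** $\varphi(F)<\infty$.

The expected cost may be infinite at all points but one. We abbreviate
$$\varphi=\varphi(F),\qquad \varphi_N=\varphi(F^N),\qquad p=\frac1{1-\beta}.$$
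If $X$ is a single point and $\beta<\frac12$, our question is answered by the classical weak law of large numbers.

**Proposition 1.** [6, Theorem 5.16] Let $1<q<2$ and let $\zeta$ be an integrable function of $\xi$. Then $N^{1-1/q}(\mathsf E_N\zeta-\mathsf E\zeta)\to0$ in probability if and only if $t^qP\{|\zeta|>t\}\to0$ as $t\to\infty$.

For general $X$, this tail condition at the optimal decision is not sufficient, and the same condition at every decision is not necessary (see Example 1). We work instead with
$$\Lambda(\eta)=\log\max_{x\in X}\mathsf E\,e^{\eta(\varphi-g(x,\xi))},\qquad \kappa_\beta=\limsup_{\eta\downarrow0}\frac{\Lambda(\eta)^{1-\beta}}{\eta}\in[0,\infty],\tag{4}$$
$$\Delta(T)=\varphi-\min_{x\in X}\mathsf E\min\{g(x,\xi),T\}.\tag{5}$$
Both extrema are attained, by dominated convergence. Jensen's inequality and $g\ge0$ give
$$0\le\Lambda(\eta)\le\eta\varphi,\qquad 0\le\Delta(T)\le\varphi.\tag{6}$$

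The ratio $\Lambda(\eta)/\eta$ is the amount by which the optimal value falls when $\mathsf E g$ is replaced by the certainty equivalent $-\eta^{-1}\log\mathsf E e^{-\eta g}$. Similar exponential moments, taken of the excess loss, appear in the central condition of learning theory [4].

The usual variational formula for the variance brings (3) into this framework. Let $V$ be the linear space of all $x$ with $\mathsf E(x^T\xi)^2<\infty$. The function $U$ is continuous on the compact set $S\cap V$, which contains $0$, so (3) has a solution. Put
$$b=1+\frac1{2K}+\max_{x\in S\cap V}|\mathsf E\,x^T\xi|,\qquad X=S\times[-b,b],\qquad g(x,y,z)=K(x^Tz-y)^2+b-y.\tag{7}$$

**Lemma 1.** For every $F$, the program (7) satisfies A.1–A.3 and $\varphi=b-\frac1{4K}-\varphi^M(F)$. Almost surely, $\varphi_N=b-\frac1{4K}-\varphi^M(F^N)$ for all large $N$.

**Proof.** For $x\notin V$ the expected cost is infinite. For $x\in V$ and $y\in R$,
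$$\mathsf E g(x,y,\xi)=b-\tfrac1{4K}-U(x)+K\big(y-\mathsf E\,x^T\xi-\tfrac1{2K}\big)^2.\tag{8}$$
This proves the first assertion. It also shows that $\mathsf E g\ge\varphi+K$ on $X_0=S\times\{-b,b\}$.

By monotone convergence and compactness, there is $T$ such that $\mathsf E\min\{g,T\}>\varphi+K/2$ on $X_0$. The uniform strong law for the bounded continuous integrand $\min\{g,T\}$ gives $\liminf_N\min_{X_0}\mathsf E_Ng\ge\varphi+K/2$ almost surely. The strong law at an optimal point gives $\limsup_N\varphi_N\le\varphi$.

Hence, for large $N$, the empirical minimizers have $|y|<b$. By convexity they minimize over all of $S\times R$. It remains to apply (8) to $F^N$. □

## 3. SOME AUXILIARY ASSERTIONS

Throughout this section A.1–A.3 are assumed. The first lemma is an integrated form of the argument of Calafiore and Campi [1] for random convex constraints. The same counting underlies sample compression bounds [5].

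**Lemma 2.** Let $k\ge d$. Let $Y_1,\ldots,Y_k$ be independent, positive, uniformly bounded random functions on $X$ such that each $-\log Y_l$ is continuous and convex. Then
$$\mathsf E\max_{x\in X}\prod_{l=1}^kY_l(x)\le\sum_{|I|=d}\ \prod_{l\in I}\mathsf E\max_{x\in X}Y_l(x)\ \prod_{l\notin I}\max_{x\in X}\mathsf E Y_l(x),\tag{9}$$
where $I$ runs over the $d$–element subsets of $\{1,\ldots,k\}$.

**Proof.** For $u\in(0,\infty)^k$ consider the compact convex sets $C_l=\{x\in X:Y_l(x)\ge u_l\}$. A point $x$ belongs to all of them whenever $u\in\prod_l(0,Y_l(x)]$. Therefore
$$\max_x\prod_lY_l(x)\le\mathrm{Leb}\Big\{u:\bigcap_lC_l\ne\emptyset\Big\}.\tag{10}$$
When $\bigcap_{l\in I}C_l$ is nonempty, let $x_I$ be its point of least Euclidean norm. It is a measurable function of $(Y_l,u_l)_{l\in I}$ (see [13, Chapter 14]).

Suppose that $\bigcap_{l\le k}C_l$ is nonempty, with least–norm point $x_0$. We claim that $x_0=x_I$ for some $I$ with $|I|=d$. If $x_0=0$, any $I$ will do. Otherwise the open ball $\{\|x\|<\|x_0\|\}$ and the sets $C_1,\ldots,C_k$ have no common point. By Helly's theorem, some $d+1$ of these sets have no common point. The ball must be one of them, and the other $d$ sets give $I$.

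The right side of (10) is thus at most the sum over $I$ of the measures of the sets $\{u: x_I\text{ exists and }u_l\le Y_l(x_I)\text{ for all }l\notin I\}$. This sum equals
$$\sum_{|I|=d}\int_{\{u_I:\ x_I\text{ exists}\}}\ \prod_{l\notin I}Y_l(x_I)\,du_I.$$
In the term indexed by $I$, condition on $(Y_l)_{l\in I}$. By independence, the conditional expectation of the integrand is at most $\prod_{l\notin I}\max_x\mathsf E Y_l(x)$. The domain of integration lies in $\prod_{l\in I}(0,\max_xY_l(x)]$. Taking expectations gives (9). □

Applying (9) to single observations costs a factor $\binom Nd$. This would put a power of $\log N$ into the rate and rule out an exact criterion. We therefore apply (9) recursively, with a fixed number of blocks.

**Lemma 3.** Let $r\ge2$ be an integer, $k=2(2d)^r$ and $L=d\log k$. If a function $\lambda$ on $(0,\infty)$ satisfies

1. $\lambda(\eta)\ge\max\{\Lambda(\eta),\ \eta\varphi-1\}$ for all $\eta>0$,
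2. $\lambda(\eta)/\eta^r$ is nonincreasing,

then for all $N\ge1$ and $\eta>0$,
$$H_N(\eta):=\log\mathsf E\,e^{\eta N(\varphi-\varphi_N)}\le2N\lambda(\eta)+2L.\tag{11}$$

**Proof.** To a block $B\subset\{1,\ldots,N\}$ we attach the function $Y(x)=\exp\{\eta\sum_{i\in B}(\varphi-g(x,\xi^i))\}$. It is of the kind considered in Lemma 2, and
$$\log\mathsf E\max_xY(x)=H_{|B|}(\eta),\qquad\log\max_x\mathsf E Y(x)=|B|\Lambda(\eta)\le|B|\lambda(\eta).$$
We use induction on $N$, for all $\eta$ simultaneously. Note that $L\ge d$ and $\lambda\ge0$.

If $N<d$, then $H_N(\eta)\le N\eta\varphi\le d+N\lambda(\eta)$. If $d\le N<k$, we apply Lemma 2 to $N$ blocks of size one. Since $H_1(\eta)\le\eta\varphi\le1+\lambda(\eta)$ and $\binom Nd\le e^L$, we obtain $H_N(\eta)\le L+d+N\lambda(\eta)$. In both cases (11) holds.

Let $N\ge k$. Split the sample into $k$ blocks whose sizes $m$ satisfy $1\le m\le2N/k$. Then $m<N$ and $m(2d)^r\le N$. Jensen's inequality, the induction hypothesis and condition 2 give
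$$H_m(\eta)\le\frac{H_m(2d\eta)}{2d}\le\frac{2m(2d)^r\lambda(\eta)+2L}{2d}\le\frac{N\lambda(\eta)+L}{d}.$$
In each term of (9), the blocks in $I$ therefore contribute at most $e^{N\lambda(\eta)+L}$. The other blocks contribute at most $e^{N\lambda(\eta)}$. There are at most $e^L$ terms, and (11) follows. □

The next lemma is the matching lower bound. Its proof does not use convexity.

**Lemma 4.** Let $\beta\in(0,1)$ and $c_\beta=\exp\{-3\cdot2^{p+1}\}$. If $0<a<\kappa_\beta$, then
$$P\{N^\beta(\varphi-\varphi_N)>a/3\}\ge c_\beta\quad\text{for infinitely many }N.$$

**Proof.** There are arbitrarily small $\eta_0>0$ with $\Lambda(\eta_0)\ge(a\eta_0)^p$. For such $\eta_0$, let $\eta$ be the first of the numbers $\eta_0,2\eta_0,4\eta_0,\ldots$ for which
$$\Lambda(2\eta)\le2^{p+1}\Lambda(\eta).$$
It exists because, by (6), $\Lambda$ grows at most linearly. By its minimality,
$$\eta\varphi\ge\Lambda(\eta)\ge(\eta/\eta_0)^{p+1}(a\eta_0)^p=(\eta/\eta_0)(a\eta)^p.$$
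Consequently $\Lambda(\eta)\ge(a\eta)^p$ and $(a\eta)^p\le\varphi\eta_0$. In particular, $\eta$ and $\Lambda(\eta)$ tend to zero with $\eta_0$.

Put $N=\lceil2/\Lambda(\eta)\rceil$. Then $N\to\infty$ as $\eta_0\to0$, and $2\le N\Lambda(\eta)\le3$ for small $\eta_0$. Let $x_\eta$ attain the maximum in (4), and set
$$Z=\exp\Big\{\eta\sum_{i=1}^N(\varphi-g(x_\eta,\xi^i))\Big\}.$$
Then $\mathsf E Z\ge e^2$ and $\mathsf E Z^2\le e^{N\Lambda(2\eta)}\le1/c_\beta$. The Cauchy–Schwarz inequality gives
$$1\le e^2-e\le\mathsf E\,Z1_{\{Z>e\}}\le\big(P\{Z>e\}/c_\beta\big)^{1/2}.$$
On the event $\{Z>e\}$,
$$N(\varphi-\varphi_N)>1/\eta\ge a\Lambda(\eta)^{-1/p}\ge a(N/3)^{1-\beta}\ge aN^{1-\beta}/3.\qquad\square$$

**Lemma 5.** Let $\beta\in(0,\frac12)$. Then $\kappa_\beta=0$ if and only if $\Delta(T)=o(T^{1-p})$ as $T\to\infty$.

**Proof.** Here $1<p<2$, and $\kappa_\beta=0$ means $\Lambda(\eta)=o(\eta^p)$.

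From $1-e^{-w}\le\min\{w,1\}$ we get $\max_x\mathsf E e^{-\eta g}\ge1-\eta(\varphi-\Delta(1/\eta))$. Since $\log(1-w)\ge-w-w^2$ on $[0,\frac12]$,
$$\Lambda(\eta)\ge\eta\Delta(1/\eta)-\eta^2\varphi^2\quad\text{whenever }\eta\varphi\le\tfrac12.$$
As $p<2$, this proves the "only if" part.

Conversely, the identity $1-e^{-w}=\int_0^\infty\min\{w,u\}e^{-u}du$ gives, for every $x$,
$$\mathsf E e^{-\eta g(x,\xi)}\le1-\eta\varphi+\eta\int_0^\infty\Delta(u/\eta)e^{-u}du.$$
Using $\log(1+w)\le w$, we obtain
$$\eta^{-p}\Lambda(\eta)\le\int_0^\infty\big[(u/\eta)^{p-1}\Delta(u/\eta)\big]\,u^{1-p}e^{-u}du.$$
By the hypothesis and (6), the bracket is uniformly bounded and tends to zero as $\eta\downarrow0$. The weight $u^{1-p}e^{-u}$ is integrable, so the integral tends to zero. □

## 4. CONVERGENCE RATE

**Theorem 1.** Let A.1–A.3 hold and let $\beta\in(0,1)$. Then
$$\frac{c_\beta}{3}\,\kappa_\beta\le\limsup_{N\to\infty}N^\beta\,\mathsf E|\varphi(F)-\varphi(F^N)|\le10\big((p+2)\,d\log(2d)\big)^\beta\kappa_\beta.\tag{12}$$
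Moreover,

1. $\varphi$ has the rate $\beta$ if and only if $\kappa_\beta=0$;
2. $N^\beta(\varphi(F)-\varphi(F^N))$ is bounded in probability if and only if $\kappa_\beta<\infty$;
3. for $\beta<\frac12$, $\varphi$ has the rate $\beta$ if and only if $\Delta(T)=o(T^{-\beta/(1-\beta)})$.

**Proof.** Lemma 4 gives the lower bound in (12) and the "only if" parts of assertions 1 and 2.

For the upper bound, suppose $\kappa_\beta<a<\infty$ and put $r=\lfloor p\rfloor+1$. Choose $\eta_1>0$ such that $\eta_1\varphi\le1$ and $\Lambda(\eta)\le(a\eta)^p$ for $\eta\le\eta_1$. Define
$$\lambda(\eta)=(a\eta)^p+\varphi\,\eta_1^{1-r}\eta^r.$$
For $\eta\ge\eta_1$ the second term is at least $\eta\varphi$. So, by (6), $\lambda$ satisfies both conditions of Lemma 3.

Take $\eta=a^{-1}(L/N)^{1/p}$. Since $r>p$, we have $N\lambda(\eta)=L+o(1)$. Jensen's inequality and (11) give, for large $N$,
$$\eta N\,\mathsf E(\varphi-\varphi_N)_+\le\log\big(1+e^{H_N(\eta)}\big)\le\log2+4L+o(1)\le5L.$$
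Thus $\mathsf E(\varphi-\varphi_N)_+\le5a(L/N)^\beta$. Since $\mathsf E\varphi_N\le\varphi$, we also have $\mathsf E|\varphi-\varphi_N|\le2\mathsf E(\varphi-\varphi_N)_+$. Finally $L\le(p+2)d\log(2d)$, and letting $a\downarrow\kappa_\beta$ proves (12).

Markov's inequality now gives the "if" parts of assertions 1 and 2. Assertion 3 follows from Lemma 5. □

We return to the Markowitz model. With $b$ from (7), define the truncated optimal value
$$\varphi^M_t=\max_{x\in S,\ |y|\le b}\Big\{y-K\,\mathsf E\min\{(x^T\xi-y)^2,t^2\}\Big\}-\frac1{4K}.$$
Fix a solution $x^*$ of (3) and write $\rho=(x^*)^T\xi$ for its return.

**Theorem 2.** Let $F$ be arbitrary, $K>0$ and $\beta\in(0,\frac12)$. Then $\varphi^M$ has the rate $\beta$ if and only if
$$\varphi^M_t-\varphi^M(F)=o\big(t^{-2\beta/(1-\beta)}\big)\quad\text{as }t\to\infty.\tag{13}$$
In that case
$$t^{2/(1-\beta)}P\{|\rho|>t\}\to0.\tag{14}$$
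If (13) holds and $F$ is not concentrated on an affine hyperplane, then the empirical solutions $x(F^N)$ satisfy $N^\beta\|x(F^N)-x^*\|^2\to0$ in probability, where $\|\cdot\|^2$ is the square of the Euclidean norm.

**Proof.** Since $0\le b-y\le2b$, the cost (7) satisfies
$$\min\{g,Kt^2\}\le K\min\{(x^Tz-y)^2,t^2\}+b-y\le\min\{g,Kt^2+2b\}.$$
Hence $\Delta(Kt^2+2b)\le\varphi^M_t-\varphi^M(F)\le\Delta(Kt^2)$. The equivalence follows from Lemma 1 and assertion 3 of Theorem 1.

Inserting $x^*$ and $y^*=\mathsf E\rho+\frac1{2K}$ into the definition of $\varphi^M_t$ gives
$$\varphi^M_t-\varphi^M(F)\ge K\,\mathsf E\big((\rho-y^*)^2-t^2\big)_+\ge3Kt^2P\{|\rho-y^*|>2t\}.\tag{15}$$
So (13) implies (14). Proposition 1, applied with $q=p$ to $\rho$ and $\rho^2$, shows that (14) in turn implies
$$U_N(x^*)-U(x^*)=o_P(N^{-\beta}).\tag{16}$$

The first–order optimality condition at $x(F^N)$ now gives
$$K\,\mathrm{Var}_N\big((x(F^N)-x^*)^T\xi\big)\le\varphi^M(F^N)-U_N(x^*)=o_P(N^{-\beta}).\tag{17}$$
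If $F$ is not concentrated on a hyperplane, the matrix $\mathsf E\,(\xi,1)(\xi,1)^T1_{\{\|\xi\|\le u\}}$ is positive definite for large $u$. Its empirical version converges to it almost surely. Hence there is $c>0$ such that, for large $N$ and all $v\in R^n$,
$$\mathrm{Var}_N(v^T\xi)=\min_y\mathsf E_N(v^T\xi-y)^2\ge c\|v\|^2.$$
Together with (17), this proves the last assertion. □

Suppose now that the returns are integrable and that $\xi_j\ge-M$ for all $j$ and some $M\ge0$, as for assets with limited liability. Let $J=\{j:\mathsf E\xi_j^2=\infty\}$. Since $\rho\ge x_j^*\xi_j-M$, we have $x^*_j=0$ for $j\in J$. Put
$$A(h)=\mathsf E h-2K\,\mathrm{Cov}(\rho,h),\qquad a_j=A(\xi_j-\rho),\quad j\in J,$$
and let $A_N$ and $a_{j,N}$ be the empirical versions. The number $a_j$ is the first–order gain from moving wealth from $x^*$ to asset $j$. Because $(\rho+M)(\xi_j+M)\ge0$, it is well defined in $[-\infty,\infty)$, and $a_{j,N}\to a_j$ almost surely.

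We introduce a light–tail condition and a heavy–tail condition:
$$(\mathrm L_j)\quad t^{2/(1-\beta)}P\{\xi_j>t\}\to0,\qquad\qquad(\mathrm H_j)\quad t^{-2\beta/(1+\beta)}\,\mathsf E\min\{\xi_j^2,t^2\}\to\infty,$$
both as $t\to\infty$.

**Theorem 3.** Let $K>0$ and $\beta\in(0,\frac12)$, and let the returns be integrable and bounded from below.

1. If $\varphi^M$ has the rate $\beta$, then $(\mathrm L_j)$ holds whenever $x_j^*>0$, and $(\mathrm H_j)$ holds for every $j\in J$ with $a_j>0$.
2. If $(\mathrm L_j)$ holds whenever $x_j^*>0$, and $(\mathrm H_j)$ holds for every $j\in J$ with $a_j\ge0$, then $\varphi^M$ has the rate $\beta$.

In particular, the two conditions coincide if $a_j\ne0$ for all $j\in J$.

**Proof.** We begin with two equivalences. First, since the returns are bounded from below, (14) holds if and only if $(\mathrm L_j)$ holds for all $j$ with $x_j^*>0$.

Second, for $j\in J$ put $s_j^2=\mathsf E_N\xi_j^2$, so that $s_j\to\infty$ almost surely. Then
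$$(\mathrm H_j)\iff N^{-\beta}s_j^2\to\infty\ \text{ in probability}.\tag{18}$$
Indeed, the right side means that
$$\mathsf E\exp\{-N^{-\beta}s_j^2\}=\big(\mathsf E\exp\{-\xi_j^2/N^{1+\beta}\}\big)^N\to0.$$
Since $\frac12\min\{w,1\}\le1-e^{-w}\le\min\{w,1\}$, this is equivalent to $N^{-\beta}\mathsf E\min\{\xi_j^2,N^{1+\beta}\}\to\infty$. Setting $t^2=N^{1+\beta}$ and using monotonicity of the truncated moment gives (18).

We shall also use the identity
$$U_N(x)-U_N(x^*)=A_N(h)-K\,\mathrm{Var}_N(h),\qquad h=x^T\xi-\rho.\tag{19}$$

*Assertion 1.* Theorem 2 gives (14), and hence the conditions $(\mathrm L_j)$. Let $j\in J$ and $a_j>0$. In (19) take $x=(1-\varepsilon)x^*+\varepsilon e_j$, where $e_j$ is the $j$th unit vector and
$$\varepsilon=\frac{a_{j,N}}{2K\,\mathrm{Var}_N(\xi_j-\rho)}.$$
Almost surely $\varepsilon\in(0,1)$ for large $N$. Then
$$\varphi^M(F^N)-U_N(x^*)\ge\frac{a_{j,N}^2}{4K\,\mathrm{Var}_N(\xi_j-\rho)}\ge\frac{a_{j,N}^2}{8K(s_j^2+\mathsf E_N\rho^2)}.$$
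The left side is $o_P(N^{-\beta})$ by (17). Hence (18) yields $(\mathrm H_j)$.

*Assertion 2.* Now (14) holds, and therefore so does (16). It remains to bound (19) from above, uniformly in $x\in S$.

Put $\tau=\sum_{j\in J}x_j$ and write $x=(1-\tau)x'+\sum_{j\in J}x_je_j$, where $x'\in S$ vanishes on $J$. Then
$$h=h_0+\sum_{j\in J}x_j(\xi_j-\rho),\qquad h_0=(1-\tau)(x'-x^*)^T\xi.$$
Since $x^*$ is optimal and $x'\in S\cap V$, we have $A(h_0)\le0$.

Choose an orthonormal basis $(\zeta_l)$ of the span in $L^2$ of the variables $\xi_j-\mathsf E\xi_j$, $j\notin J$. Write $h_0=\mathsf E h_0+\sum_lw_l\zeta_l$. For $q=1/(1-\beta/2)$ we have $\frac q2+\frac q{2p}=1$, so by (14)
$$P\{|\rho\zeta_l|>t\}\le P\{|\zeta_l|>t^{q/2}\}+P\{|\rho|>t^{q/(2p)}\}=o(t^{-q}).$$
By Proposition 1, the sample mean of $\rho\zeta_l$ has error $o_P(N^{-\beta/2})$. The sample means of $\rho$ and $\zeta_l$ have error $O_P(N^{-1/2})$. As $A_N-A$ vanishes on constants,
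$$A_N(h)\le\delta_N\|w\|+\sum_{j\in J}x_ja_{j,N},\qquad\delta_N=o_P(N^{-\beta/2}),\tag{20}$$
where $\delta_N$ does not depend on $x$.

We turn to the variance. For $j\in J$, $\zeta\in L^2$ and $u>0$,
$$\mathsf E_N|\xi_j\zeta|\le u\,\mathsf E_N|\zeta|+s_j\big(\mathsf E_N\zeta^21_{\{|\xi_j|>u\}}\big)^{1/2}.$$
Letting first $N$ and then $u$ tend to infinity, we see that $\mathrm{Cov}_N(\xi_j,\zeta)=o(s_j)$ almost surely. For $i,j\in J$, the lower bound on returns gives
$$\mathrm{Cov}_N(\xi_i,\xi_j)\ge-\mathsf E_N(\xi_i+M)\,\mathsf E_N(\xi_j+M)\ge-O(1).$$
Consequently, almost surely and uniformly in $x$,
$$\mathrm{Var}_N(h_0)=(1+o(1))\|w\|^2,\qquad\mathrm{Var}_N(\xi_j-\rho)=(1+o(1))s_j^2,$$
$$|\mathrm{Cov}_N(h_0,\xi_j-\rho)|\le o(s_j)\|w\|,\qquad\mathrm{Cov}_N(\xi_i-\rho,\xi_j-\rho)\ge-o(s_is_j).$$
Since all $x_j\ge0$, it follows that $\mathrm{Var}_N(h)\ge\frac12\big(\|w\|^2+\sum_{j\in J}x_j^2s_j^2\big)$ for large $N$.

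We insert this bound and (20) into (19), and maximize separately over $\|w\|\ge0$ and each $x_j\ge0$:
$$0\le\varphi^M(F^N)-U_N(x^*)\le\frac1{2K}\Big(\delta_N^2+\sum_{j\in J}\frac{(a_{j,N})_+^2}{s_j^2}\Big).$$
The terms with $a_j<0$ vanish for large $N$. The others are $o_P(N^{-\beta})$ by (18). Together with (16), this completes the proof. □

The following consequence, like the theorem of [7], makes assumptions only on one–dimensional marginals.

**Corollary.** Let $K>0$ and $\beta\in(0,\frac12)$, and let the returns be integrable and bounded from below. If every $j$ satisfies $(\mathrm L_j)$ or $(\mathrm H_j)$, then $\varphi^M$ has the rate $\beta$, whatever the dependence between the assets. For $n=1$ and $\mathsf E\xi_1>0$, this alternative is also necessary.

**Proof.** Condition $(\mathrm L_j)$ forces $j\notin J$, while $(\mathrm H_j)$ forces $j\in J$ and hence $x_j^*=0$. So assertion 2 of Theorem 3 applies.

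Let $n=1$ and $\mathsf E\xi_1>0$. If the variance is finite, then $x_1^*>0$. If it is infinite, then $\rho=0$ and $a_1=\mathsf E\xi_1>0$. In both cases assertion 1 applies. □

If $P\{\xi_j>t\}\asymp t^{-\alpha}$ with $\alpha>1$, then $(\mathrm L_j)$ means $\beta<1-2/\alpha$, and $(\mathrm H_j)$ means $\beta<2/\alpha-1$. An asset with a very heavy tail reveals its infinite variance quickly, and the empirical portfolio gives it little weight. A related speed–up under infinite variance is known for estimators in autoregression (see e.g. [3]).

## 5. EXAMPLES

**Example 1 (Student returns).** Let $\xi=\mu+\zeta$, where $\max_j\mu_j>0$ and $\zeta$ has a centred multivariate Student distribution with $\alpha>0$ degrees of freedom and a nonsingular scale matrix. We show that, for $\beta\in(0,\frac12)$,
$$\varphi^M\text{ has the rate }\beta\iff\beta<|1-2/\alpha|.\tag{21}$$

If $\alpha>2$, truncation changes the objective by $O(t^{2-\alpha})$, uniformly on $S\times[-b,b]$. Also $x^*\ne0$, so (15) gives $\varphi_t^M-\varphi^M(F)\asymp t^{2-\alpha}$.

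Let $\alpha\le2$. Then $V=\{0\}$ and $\varphi^M(F)=0$. Put $w=y-\mu^Tx$ and $v_t(x)=\mathsf E\min\{(x^T\zeta)^2,t^2\}$. Take $t$ so large that $|w|\le t/8$ on $S\times[-b,b]$.

On the event $\{|x^T\zeta|\le t/2\}$ the square $(x^T\zeta-w)^2$ is not truncated, and its cross term has mean zero by symmetry. Off this event the truncated square lies between $w^2+t^2/8$ and $t^2$. Thus
$$w^2+\tfrac18v_t(x)\le\mathsf E\min\{(x^T\xi-y)^2,t^2\}\le w^2+4v_t(x).$$
Maximizing over $y$, we obtain
$$\max_{x\in S,\ |\mu^Tx|\le1}\{\mu^Tx-4Kv_t(x)\}\le\varphi_t^M\le\max_{x\in S}\{\mu^Tx-\tfrac K8v_t(x)\}.$$
Here $v_t(x)\asymp\|x\|^\alpha t^{2-\alpha}$ for $\alpha<2$, and $v_t(x)\asymp\|x\|^2\log(t/\|x\|)$ for $\alpha=2$. For large $t$ it follows that

- $\varphi^M_t=0$ if $\alpha\le1$;
- $\varphi_t^M\asymp t^{-(2-\alpha)/(\alpha-1)}$ if $1<\alpha<2$;
- $\varphi_t^M\ge c/\log t$ for some $c>0$ if $\alpha=2$.

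Theorem 2 now gives (21). So all rates $\beta<\frac12$ hold exactly when $\alpha\notin(\frac43,4)$, and no positive rate holds at $\alpha=2$. For every $\alpha\le2$, the cost (7) is constant at the optimal decision and has infinite expectation whenever $x\ne0$.

**Example 2 (the Corollary needs returns bounded from below).** Let $\xi=(W+Z,\ W-Z)$, where $W$ is Pareto with index $3$ and $Z$ is an independent Student variable with $\frac43$ degrees of freedom. Both returns are integrable and satisfy $(\mathrm H_j)$ for every $\beta<\frac12$. However, only portfolios with $x_1=x_2$ have finite variance, and $\rho$ is a positive multiple of $W$. By (14), the rate $\beta$ fails for $\beta\ge\frac13$.

**Example 3 (the dimension and the range of $\beta$).** On $[0,1]$ consider the cost $g_1(x,W)=1+\psi(x)+x(W-1)$, where $W\ge0$ and $\mathsf E W=1$. We choose

- $\psi=0$ and $W$ Pareto with index $p$, if $\beta<\frac12$;
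- $\psi=0$ and $W$ uniform on $\{0,2\}$, if $\beta=\frac12$;
- $\psi(x)=x^q/q$ with $q=2\beta/(2\beta-1)$, and $W$ uniform on $\{0,2\}$, if $\beta>\frac12$.

Then $\varphi=1$. The error $\varphi-\varphi_N$ equals $(1-\mathsf E_NW)_+$ in the first two cases and $(1-\mathsf E_NW)_+^{2\beta}/(2\beta)$ in the third. By the stable or central limit theorem, $N^\beta(\varphi-\varphi_N)$ converges in law to some $Z\ge0$ with $\mathsf E Z>0$. Theorem 1 gives $0<\kappa_\beta<\infty$.

Now take $X=[0,1]^d$ and $g(x,(j,W))=g_1(x_j,W)$, where $j$ is uniform on $\{1,\ldots,d\}$ and independent of $W$. This changes neither $\varphi$ nor $\Lambda$. The empirical problem splits into $d$ one–dimensional problems with $(1+o(1))N/d$ observations each. Hence $N^\beta(\varphi-\varphi_N)$ converges in law to $d^{\beta-1}(Z_1+\cdots+Z_d)$, where the $Z_j$ are independent copies of $Z$. By Fatou's lemma,
$$\liminf_NN^\beta\mathsf E|\varphi-\varphi_N|\ge d^\beta\,\mathsf E Z.$$
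The factor $d^\beta$ in (12) is therefore necessary. We do not know whether the factor $(\log(2d))^\beta$ is.

The third choice also makes sense for $\beta=1$, and then (2) fails. Yet $\Lambda(\eta)=\max_x\{\log\cosh(\eta x)-\eta x^2/2\}=0$ for $\eta\le1$, just as for a constant cost. So the behaviour of $\Lambda$ near zero cannot decide (2) at $\beta=1$.

**Example 4 (Theorem 1 fails without convexity).** Let $X=[0,1]$, let $\xi$ be uniform on $[0,1]$, and let $r_k$ be the Rademacher functions. Let $f_k$ be the tent function of height one on $[2^{-k},2^{1-k}]$. The cost
$$g(x,z)=1+\sum_{k\ge1}\frac{r_k(z)f_k(x)}{\log\log(k+15)}$$
is nonnegative and continuous in $x$. We have $\varphi=1$ and $\Lambda(\eta)\le\eta^2/2$, so $\kappa_\beta=0$ for all $\beta<\frac12$.

With probability $1-(1-2^{-N})^{4^N}\to1$, some $k\le4^N$ has $r_k(\xi^i)=-1$ for all $i\le N$. On this event $\varphi-\varphi_N\ge1/\log\log(4^N+15)$. Hence no positive rate holds.
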